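# Planning ride-pooling services with transfers for spatially heterogeneous demand: Cost exponents on street grids and in the Euclidean plane

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how closely door-to-door ride-pooling can approach the ideal of full vehicles and undelayed passengers when passengers may change vehicles. Requests arrive in a square region as a Poisson process of rate $\lambda$, with a bounded but otherwise arbitrary origin–destination density. Boarding takes no time, and transfers carry no separate penalty. For a dense street grid, we construct an on-demand service with a fixed fleet in which nobody detours and nobody transfers more than once. Its cost per trip exceeds the ideal by $O(\lambda^{-1/3}\log^4\lambda)$, uniformly in the vehicle capacity. We then prove lower bounds for any fixed finite capacity of at least two, when origins and destinations have the same distribution. No service improves the exponent $1/3$, and no transfer-free service attains it, even if all requests are known in advance. Under the same assumptions, Euclidean travel behaves differently. With $k$ transfers the best exponent falls short of $1/3$ by $e^{-\Theta(k)}$, and $\Theta(\log\log\lambda)$ transfers are necessary and sufficient to reach $\lambda^{-1/3}$ up to logarithmic factors.

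## 1. Introduction

A ride-pooling operator wants full vehicles, while its passengers want prompt pickups and direct routes. These aims become easier to reconcile as demand grows, because similar trips become easier to find. Such economies of scale are well documented by trip data and simulations (Santi et al., 2014; Tachet et al., 2017; Fielbaum et al., 2021). A planner would also like to know how strong they can be under the best possible operation, and which features of a service are needed to obtain them.

For non-shared services, there is a well-developed answer. The leading vehicle workload is the mean trip length plus an optimal-transport term for rebalancing (Treleaven et al., 2013). Under homogeneous demand of rate $\lambda$, idling and deadheading add a cost of order $\lambda^{-1/3}$ per trip. This cube-root law appears in queuing models (Daganzo and Ouyang, 2019; Besbes et al., 2022) and is supported by the spatial matching bounds of Kanoria (2021).

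Pooled services are harder to plan, because passengers who share a vehicle need compatible destinations as well as nearby origins. Daganzo et al. (2020) analyze detour guarantees under homogeneous demand, and Shen et al. (2026) study en-route matching together with pricing. Liu and Ouyang (2022) treat heterogeneous demand on a street grid. They divide the region into zones and optimize idle vehicles, rebalancing, and the choice among shortest zone-level paths. Finer zones lower the cost in their examples, but they caution that suitable vehicles become scarce as zones shrink. A rough calculation shows the difficulty. Zones of side $\Phi$ form $\Phi^{-4}$ pairs. Grouping passengers by pair causes waits of order $1/(\lambda\Phi^4)$ and detours of order $\Phi$, which balance at $\lambda^{-1/5}$.

Transfers offer a way to separate the two ends of a trip. Their benefits have been studied computationally for ride-sharing (Coltin and Veloso, 2014; Masoud and Jayakrishnan, 2017) and by continuum approximation for flexible transit (Nourbakhsh and Ouyang, 2012). The closest rigorous results concern static dial-a-ride with intermediate drop-offs (Charikar and Raghavachari, 1998). In particular, Gupta et al. (2010) show that one intermediate drop-off per object gives a tour within a polylogarithmic factor of the tour with unlimited drop-offs. Such a factor multiplies the whole cost. It does not determine the vanishing excess that describes economies of scale.

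This paper bounds that excess over all operating policies, with the cost function of Liu and Ouyang. The main finding is that **one transfer on a street grid gives ride-pooling the cube-root law of a non-shared service, up to logarithmic factors**. The design works for every bounded demand density and every capacity, and it imposes no detour at all. It uses the freedom to choose among shortest grid paths to send the trips from each zone through only $O(\log^2\lambda)$ transfer points.

For a fixed finite capacity of at least two, and bounded demand with equal origin and destination distributions, we show that this exponent is optimal and that the transfer is indispensable. We also show, under these assumptions, that the street geometry matters. In the Euclidean plane no fixed number of transfers suffices, and the number required is $\Theta(\log\log\lambda)$. The latter bound comes from counting passengers modulo the capacity, which forces them to regroup on many different time scales.

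The constructions use several known ideas. Dyadic transfer points are a form of two-hop labeling (Cohen et al., 2003; Berman et al., 2014). Cutting a route into vehicle loads follows Haimovich and Rinnooy Kan (1985). Our vehicle reserves adapt the hierarchical balancing of Ajtai et al. (1984) and Kanoria (2021). Rounding directions on a square-root scale is familiar from Euclidean Steiner spanners (Le and Solomon, 2019).

Section 2 presents the model and the service designs. Section 3 states the performance bounds, and Section 4 concludes. Proofs are given in the appendices.

## 2. Methodology

### 2.1. Model Setting

Choose units so that the region is $[0,1]^2$ and the maximum speed is one. Distance $\|\cdot\|$ is the $\ell_1$ norm on a *street grid* and the $\ell_2$ norm in the *Euclidean plane*.

Requests arrive from time zero as a Poisson process of rate $\lambda$. Their origin–destination pairs $(o,d)$ are independent, with a known law $\pi$. Demand is *$F$-bounded* if $\pi$ has a density at most $F$. It is *balanced* if $o$ and $d$ have the same distribution. Every zone-to-zone demand matrix with uniform trip ends within zones is $F$-bounded for some $F$. It is balanced when each zone produces as many trips as it attracts.

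A *policy* chooses a fixed number $M$ of vehicles, their initial positions, and their movements. Each vehicle has capacity $c\in\{1,2,\ldots,\infty\}$. Passengers move only inside vehicles, cannot board before requesting service, and must all be delivered. A passenger may alight anywhere and board again at the same place, either at once or later. Each boarding after the first is a *transfer*. Boarding and alighting take no time, and there is no congestion.

An *on-demand* policy uses only the requests received so far. All our designs are on-demand. All our lower bounds also apply to policies that know every future request.

Throughout, $\lambda$ is sufficiently large and logarithms are natural. Unless stated otherwise, constants and the threshold on $\lambda$ may depend on $F$, $c$ and the two cost weights below. They do not depend on the number of transfers or on other features of $\pi$.

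### 2.2. Performance Evaluation

A passenger $i$ who requests at time $t_i$ has *ideal arrival time* $t_i+\|d_i-o_i\|$. The *delay* $D_i$ is the actual arrival time minus the ideal one. It includes all waiting and detours. The mean delay is

$$
\bar D=\limsup_{T\to\infty}\frac1{\lambda T}\,\mathbb E\sum_{t_i\le T}D_i ,
$$

and the mean number of transfers is defined in the same way. We consider only policies with $\bar D<\infty$.

Let $L=\mathbb E\|d-o\|$. Let $W$ be the Wasserstein distance between the destination and origin distributions, that is, the least mean distance over which one can be moved onto the other. With vehicle cost $\gamma>0$ and value of time $\beta>0$, the cost per trip and its ideal value are

$$
Z=\frac{\gamma M}{\lambda}+\beta(L+\bar D),\qquad
Z_0=\gamma\,\frac{L+W}{c}+\beta L ,
$$

where $1/\infty=0$. The *excess cost* is

$$
\mathcal E=Z-Z_0=\gamma\bar V+\beta\bar D,\qquad
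\bar V=\frac M\lambda-\frac{L+W}{c}. \tag{1}
$$

Appendix D.1 shows that $\bar V\ge0$ for every policy.

### 2.3. Vehicle Deployment and Rebalancing

All designs share one method of supplying vehicles. Fix $\Phi=2^{-H}$, with $H$ an integer and $\lambda^{-1/2}\le\Phi\le\lambda^{-1/4}$. Divide the region into *zones* of side $\Phi$ and time into *periods* of length $\Phi$. A *square* $Q$ always means a dyadic square of side $s(Q)\in[\Phi,1]$. Boundary points are assigned by a fixed half-open convention.

We first remove extreme demand fluctuations. A *test set* $S$ is a measurable set of triples $(t,o,d)$ whose times span at most $\lambda$. Let $m(S)$ be its expected number of requests, and $N(S)$ its number in a given stream. For a list of at most $\lambda^5$ test sets, call the stream *regular* if

$$
|N(S)-m(S)|\le A\left(\sqrt{m(S)\log\lambda}+\log\lambda\right) \tag{2}
$$

for every listed set and all its time shifts by multiples of $\Phi$.

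**Lemma 1.** *For an absolute constant $A$, the platform can produce a regular stream of real and dummy requests, releasing the requests of each period at its end. Dummy requests use only zone pairs with positive demand. One extra vehicle carries the omitted real passengers directly, and they add $O(1/\lambda)$ to $\bar D$.*

A dummy passenger is simply a reserved empty seat. In each design, the list consists of the sets of requests counted in its proof. These sets are fixed in advance, and there are fewer than $\lambda^5$ of them up to time shifts.

A *timetable* assigns each request at most $k+1$ consecutive *legs*, where $k\le\log\lambda$. Each leg has starting and ending places and times, and lasts at most 3. The first leg starts in the origin zone, each later leg starts where the previous one ended, and the last ends in the destination zone. All times lie within $\lambda/4$ of the request, and shifting a request by $\Phi$ shifts its legs by $\Phi$. Let $L'$ be the mean total duration of a request's legs.

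Passengers are actually carried by *jobs*. A job occupies one vehicle, and its start is announced at least $2\Phi$ in advance.

**Proposition 1.** *Suppose that there are numbers $E_Q$ and $E_0$ such that the following hold for every regular stream.*

1. *For each square $Q$ and each interval of whole periods of length at most $s(Q)$, the number of jobs starting in $Q$ is within $E_Q$ of $1/c$ times the number of timetable legs starting there. The same holds for jobs and legs ending in $Q$.*
2. *At each multiple of $\Phi$, the number of jobs in progress is at most $E_0$ plus $1/c$ times the number of timetable legs in progress.*

*Then all jobs can be performed on time by an on-demand policy with*

$$
M\le\frac{\lambda(L'+W)}c+C\Big[E_0+\sum_QE_Q+(k+1)(\lambda\Phi+\Phi^{-2})\log\lambda\Big], \tag{3}
$$

*where $C$ is absolute.*

Both statements are proved in Appendix B.

### 2.4. Service Designs

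#### 2.4.1. Detour-free service on a street grid

Take $\Phi\in(\lambda^{-1/3}/2,\lambda^{-1/3}]$. For a trip, consider the smallest dyadic interval containing the abscissas of both ends, and let its half-length be $2^{-a}$. Define $2^{-b}$ in the same way from the ordinates. The two midpoints form the trip's *hub* $h$. Each coordinate of $h$ lies between those of $o$ and $d$, so

$$
\|h-o\|+\|d-h\|=\|d-o\|. \tag{4}
$$

The origin and destination lie in two $2^{-a}\times2^{-b}$ dyadic rectangles that touch at $h$. This ordered pair of rectangles is the trip's *class*. There are $2^{a+b}$ classes for each $(a,b)$. Their origin rectangles partition the region, and so do their destination rectangles.

Trips with $a+b>H$ are *exceptional*. Each rides alone and directly, starting $2\Phi$ after its release. All other trips are served as follows.

*Step 1.* Divide each rectangle of the class into a $\nu\times\nu$ array of *tiles*, where $\nu=2^{H-a-b}$. A tile measures $2^b\Phi\times2^a\Phi$. Group the tiles into the $2\nu-1$ diagonals parallel to the diagonal through the hub. We call these diagonals *lanes*.

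*Step 2.* A request released at time $t$ receives the hub time

$$
\tau=t+2\Phi+\|p-h\|,
$$

where $p$ is the corner of its origin tile farthest from $h$. Thus $\tau$ is a multiple of $\Phi$. The passenger is picked up at time $\tau-\|o-h\|$, transfers at time $\tau$, and arrives at time $\tau+\|d-h\|$.

*Step 3.* For each class, origin tile and hub time, number the passengers $1,2,\ldots$. The passengers with the same lane, hub time and number form a *collection run*. Form *distribution runs* in the same way from the destination tiles.

*Step 4.* Order each run by decreasing distance from the hub, and cut it into consecutive groups of $c$. The last group may be smaller. Each group is one job. A collection job goes from its first pickup to the hub, and a distribution job goes from the hub to its last drop-off.

A run has at most one stop in each tile. Consecutive tiles of a lane meet at a corner, so a vehicle can pass through these corners and all its stops while moving monotonically in both coordinates. A collecting vehicle is at distance $\tau-t'$ from the hub at time $t'$. By Step 2, the run's passenger in a tile, if there is one, is known $2\Phi$ before the run enters that tile. The design is therefore on-demand, and every job is announced in time. By Eqn. (4), nobody detours.

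#### 2.4.2. Service on a network of links

The second design requires finite $c$ and applies in either metric. Suppose each ordered pair of zones has a route between the zone centers consisting of at most $k+1$ *links*. Suppose also that each route exceeds the distance between the centers by at most $\sigma$, and that at most $R$ distinct links are used in total, with $R\ge\Phi^{-2}$.

Keep a first-come-first-served queue for each link and each position that it occupies in a route. A passenger joins the first queue on release, and each later queue when the preceding job ends. At every multiple of $\Phi$, each queue dispatches as many groups of $c$ as it can. At integer times it also dispatches any remainder.

A group's job starts $2\Phi$ after dispatch and runs between the endpoints of the link. It collects passengers in their origin zone if this is their first link, and delivers those for whom it is the last. Its duration is fixed at the link length plus $4(c+1)\Phi$, rounded up to whole periods.

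**Proposition 2.** *For every demand law $\pi$, this design has at most $k$ transfers per passenger, and*

$$
\mathcal E\le C\left[\sigma+4^k\Big(\Phi+\frac R\lambda\Big)\log^2\lambda\right], \tag{5}
$$

*where $C$ depends only on $c$, $\gamma$ and $\beta$.*

## 3. Performance Analysis

### 3.1. Street Grid

**Theorem 1.** *On a street grid, an on-demand policy with at most one transfer per passenger achieves*

$$
\mathcal E\le C\lambda^{-1/3}\log^4\lambda
$$

*in each of the following settings.*

*(a) Demand is $F$-bounded and $1\le c\le\infty$. No passenger makes any detour, and neither $C$ nor the threshold on $\lambda$ depends on $c$.*

*(b) Demand is arbitrary and $c$ is finite. Neither $C$ nor the threshold depends on the demand law.*

Part (a) covers two-seat cars and buses with one bound, and the capacity may grow with demand. Part (b) shows that at fixed capacity the rate survives any degree of heterogeneity, if detours within the two end zones are allowed. Neither part requires balanced demand.

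**Theorem 2.** *Let demand be $F$-bounded.*

*(a) Suppose that $c=\infty$, or that $c$ is finite and demand is balanced. In either metric, and with any number of transfers, every policy has $\mathcal E\ge\lambda^{-1/3}/C$.*

*(b) Suppose that $2\le c<\infty$ and demand is balanced. There is an $\eta=\eta(c,F)>0$ such that every transfer-free policy on a street grid has $\mathcal E\ge\lambda^{-1/3+\eta}/C$.*

Under the assumptions of part (b), the first transfer therefore reduces the excess cost by a power of $\lambda$. All further transfers together save at most a logarithmic power. Moreover, an on-demand service with one transfer eventually outperforms every transfer-free service, however early its trips are reserved.

### 3.2. Euclidean Plane

Euclidean shortest paths are unique, so reaching a common hub generally requires a detour.

**Theorem 3.** *Consider the Euclidean plane and a fixed capacity $2\le c<\infty$.*

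*(a) For every demand law and every integer $1\le J\le\log\log\lambda$, an on-demand policy with at most $2J-1$ transfers per passenger achieves*

$$
\mathcal E\le C\,25^{J}\,\lambda^{-\frac13+\frac1{3^{J+2}-6}}\log^2\lambda .
$$

*(b) If demand is $F$-bounded and balanced, every policy with at most $k$ transfers per passenger on average has*

$$
\mathcal E\ge\frac{1}{C(k+1)^2}\,\lambda^{-\frac13+3^{-14c(k+1)}} .
$$

Part (a) gives the exponents $2/7$, $8/25$ and $26/79$ with one, three and five transfers. We do not claim that these values are exact. Under the assumptions of part (b), the two parts show that the gap from $1/3$ decays exponentially in $k$ and never closes.

**Corollary.** *Under the assumptions of Theorem 3(b), fix $p\ge5$. The least number of transfers per passenger that permits $\mathcal E\le\lambda^{-1/3}\log^p\lambda$ is $\Theta(\log\log\lambda)$. For the same demand and capacity on a street grid, it is exactly one.*

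*Proof.* Take $J=\lceil\log_3\log\lambda\rceil$ in Theorem 3(a), and note that $2+\log_325<5$. Conversely, if $k\le\log\log\lambda$, Theorem 3(b) requires $3^{-14c(k+1)}=O(\log\log\lambda/\log\lambda)$. The grid statement follows from Theorems 1 and 2(b). ∎

## 4. Conclusion

On a street grid with bounded demand density, one transfer allows door-to-door ride-pooling to approach its ideal cost at the rate $\lambda^{-1/3}$, up to logarithms, without detours and at any capacity. For balanced demand and a fixed finite capacity of at least two, this exponent is optimal and requires the transfer. Euclidean travel then requires $\Theta(\log\log\lambda)$ transfers. The choice between the two metrics, often treated as a change of constant, thus changes the structure of an efficient service.

These results are asymptotic. The constants are not tuned, and we make no numerical prediction for a particular city. A fixed penalty per transfer would eventually outweigh the vanishing costs studied here, and the main hubs handle a fixed share of all trips. Transfer penalties and hub congestion are therefore important extensions. We also leave open the logarithmic gap in Theorem 1, the exact Euclidean exponents, and lower bounds for unbalanced demand at finite capacity.

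## Appendix A. List of Key Notation

| Notation | Description |
|---|---|
| $\lambda,\ \pi,\ F$ | Request rate, origin–destination law, and density bound |
| $M,\ c,\ k$ | Fleet size, capacity, and number of transfers |
| $L,\ W$ | Mean trip length and rebalancing distance |
| $\bar V,\ \bar D,\ \mathcal E$ | Excess vehicle time, delay, and excess cost per trip |
| $\Phi=2^{-H}$ | Zone side and period length |
| $Q,\ s(Q)$ | Dyadic square and its side |
| $R,\ \sigma$ | Number of links and additive detour of a link network |

## Appendix B. Vehicle Supply, and Proofs of Lemma 1 and Proposition 1

### B.1. Regular streams

Divide time into blocks of length $\lceil\lambda\rceil$. Each shifted test set splits into at most two pieces, and each block contains at most $\lambda^{10}$ pieces. The pieces, periods and zone pairs partition the possible requests of a block into finitely many atoms.

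Call a vector of atom counts *good* if it vanishes on atoms of probability zero and satisfies Eqn. (2), with $A/2$ in place of $A$, on every piece. By Bernstein's inequality for Poisson variables, the real counts are good with probability at least $1-\lambda^{-20}$ when $A$ is large enough.

At the end of each period, accept its requests if the block's counts so far can be extended to a good vector. At the first failure, choose a good extension of the previously accepted counts. Complete the block with dummy requests having those counts, and omit its remaining real requests. Every output block is good, so the stream is regular. Blocks before time zero are filled with dummy requests.

The extra vehicle serves omitted passengers after their block ends, in order, using at most 4 time units each. Its workloads $X$ from different blocks are independent and identically distributed. A block has $O(\lambda^2)$ expected requests, so the Cauchy–Schwarz inequality gives $\mathbb EX^2=O(\lambda^{4-10})$ when each passenger is allotted 4 units. Kingman's (1962) inequality bounds the mean backlog by $\operatorname{Var}X/[2(\lceil\lambda\rceil-\mathbb EX)]$. The backlog is independent of the next workload. Hence the expected total delay of omitted passengers is $O(1)$ per block. ∎

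### B.2. Fleet size

Place a depot at the center of every square. A job starting in a zone withdraws a vehicle from the zone's depot one period before the beginning of its starting period. A job ending in a zone returns its vehicle to that depot one period after the end of its final period.

*Mean flows.* Intermediate endpoints of legs cancel. The mean rate of leg endings minus leg starts in a zone is therefore $\lambda$ times its destination probability minus its origin probability.

Solve the transportation problem that moves $1/c$ times these surpluses between zone centers. Its cost is at most $\lambda(W+2\Phi)/c$, and a basic optimal solution has at most $2\Phi^{-2}$ positive flows. Perform each flow by evenly spaced empty jobs. In any interval, the number of starts or endings of one flow is within one of its mean.

*Fluctuations.* Let $X_Q(I)$ be returns minus withdrawals in $Q$ during $I$, including those of the empty jobs. Apply Eqn. (2) separately to the starts and endings of the first, second, and later legs. With condition 1, this gives integers $\Delta_Q$ such that

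$$
|X_Q(I)|\le\Delta_Q
$$

whenever $I$ consists of whole periods and has length at most $s(Q)$.

There are $s^{-2}$ squares of side $s$. For each leg position, their mean counts sum to at most $\lambda s$. By Cauchy–Schwarz, the errors from Eqn. (2) sum over these squares to

$$
O\Big((k+1)\big(\sqrt{\lambda\log\lambda/s}+s^{-2}\log\lambda\big)\Big).
$$

Empty jobs add $O(\Phi^{-2})$ at each of the $H+1$ sizes. Since $\sqrt{\lambda/\Phi}\le\lambda\Phi+\Phi^{-2}$, the sum $\sum_Q\Delta_Q$ is at most a constant times the bracket in Eqn. (3).

*Vehicles out on jobs.* The mean number of legs in progress, averaged over a period, is $\lambda L'$. At a multiple of $\Phi$ it is therefore at most $\lambda L'+O((k+1)\lambda\Phi)$. Empty jobs occupy at most $\lambda W/c+O(\lambda\Phi+\Phi^{-2})$ vehicles. Vehicles between a depot and a job belong to jobs that start or end within two periods, and condition 1 for the whole region bounds their number. By condition 2 and Eqn. (2), the number of withdrawn vehicles is always at most an integer $M_0$ satisfying the bound in Eqn. (3).

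*Reserves.* Each square $Q$ other than the whole region settles with its parent at multiples of $s(Q)$. Let $Y_Q$ be the value of $X_Q$ accumulated since its last settlement. At a settlement, its depot sends $Y_Q$ vehicles to the parent if $Y_Q>0$, and the parent sends it $-Y_Q$ vehicles otherwise. A shipment has at most $\Delta_Q$ vehicles and arrives within time $s(Q)$.

Give the depot of $Q$ a reserve of $2(\Delta_Q+\sum_{Q'}\Delta_{Q'})$, where $Q'$ ranges over its children. Define its balance as its stock, plus inbound shipments, minus its reserve. The balance is

$$
Y_Q-\sum_{Q'}Y_{Q'} .
$$

For the whole region, replace $Y_Q$ by $M_0$ minus the number of withdrawn vehicles. We place the vehicles at time zero so that these identities hold. Every withdrawal, return and settlement preserves them.

The balance is at least $-(\Delta_Q+\sum_{Q'}\Delta_{Q'})$, and inbound shipments total at most $\Delta_Q+\sum_{Q'}\Delta_{Q'}$. Hence no stock becomes negative, if arrivals are processed before simultaneous departures. The fleet has at most $M_0+4\sum_Q\Delta_Q$ vehicles. ∎

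## Appendix C. Service Performance, and Proofs of the Upper Bounds

### C.1. Proof of Theorem 1(a)

Use the design of Section 2.4.1, with its actual pickup, transfer and arrival times as the timetable. Then $L'=L$.

*Delay.* The trips with given $(a,b)$ have probability at most $F2^{-a-b}$. Exceptional trips therefore have probability at most $F(H+1)\Phi$, and their delay is at most $3\Phi$. Any other trip is delayed by at most $(3+2^a+2^b)\Phi$. Summing over $a+b\le H$ gives $\bar D=O(\Phi\log\lambda)$.

*Number of runs.* A tile has area $2^{a+b}\Phi^2$, and the opposite rectangle has area $2^{-a-b}$. For a given trip, each hub time corresponds to one period of request times. Thus an origin or destination tile has at most $\lambda F\Phi^3\le F$ expected passengers per hub time. By regularity it has $O(\log\lambda)$ passengers, so each lane has $O(\log\lambda)$ runs per hub time.

There are $O(2^{a+b}\nu)=O(1/\Phi)$ lanes for each $(a,b)$. Hence at most $O(\Phi^{-2}\log^3\lambda)$ runs have their hub times in any unit interval.

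*Jobs in progress.* Each run lasts at most one time unit. At any moment, all but at most one of its active vehicles are full. Exceptional passengers occupy $O(\lambda\Phi\log\lambda)$ vehicles. Condition 2 therefore holds with $E_0=O(\Phi^{-2}\log^3\lambda)$.

*Starts and endings.* Fix a square $Q$ of side $s$ and an interval $I$ of length at most $s$. The pickups of a run are monotone in both coordinates and in time. Those in $Q$ during $I$ are therefore consecutive. Every $c$th pickup starts a job, so the number of starts is within one of $1/c$ times the number of pickups. The same holds for drop-offs and job endings, and for the jobs of a run at its hub. These statements include $c=\infty$, when a run is one job. It remains to count the runs that can contribute.

For fixed $(a,b)$, the square meets $\max(1,s/(2^b\Phi))$ columns of tiles and $\max(1,2^bs)$ rows of rectangles. The product is at most $s/\Phi$. The same bound holds with rows and columns exchanged. Within a rectangle, the number of lanes meeting $Q$ is at most the number of tile columns plus tile rows that it meets. So $O(s/\Phi)$ lanes meet $Q$.

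For each lane, $O(s/\Phi)$ hub times allow a stop in $Q$ during $I$. Pickups and drop-offs thus contribute $O((s/\Phi)^2\log^3\lambda)$ to $E_Q$. This sums to $O(\Phi^{-2}\log^3\lambda)$ over the squares of side $s$. The count of runs gives the same total for events at hubs, and regularity gives it for exceptional trips.

Summing over sizes yields $\sum_QE_Q=O(\Phi^{-2}\log^4\lambda)$. Proposition 1 now gives $\bar V=O(\lambda^{-1/3}\log^4\lambda)$. No constant depends on $c$. ∎

### C.2. Proof of Proposition 2

Take as timetable the times that passengers would have if every queue dispatched them immediately. Then $L'\le L+\sigma+O((k+1)\Phi)$, and the timetable delay is at most $\sigma+O((k+1)\Phi)$.

*Lateness.* For each zone pair $\omega$, with demand rate $\lambda_\omega$, we construct a bound $z_{\omega,p}$ on how late its passengers join their $p$th queue. Set $z_{\omega,1}=0$, and keep the bound constant after the route ends.

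Consider a queue $g$ in position $p$, with total rate $\mu_g>0$. Let $m_g$ be the least number such that the pairs with $z_{\omega,p}\le m_g$ supply at least half of this rate. By Markov's inequality, $m_g$ is at most twice the rate-weighted mean of $z_{\omega,p}$ in the queue. Let $u_g$ be $C\log\lambda/\mu_g$, rounded up to whole periods. We claim that no passenger waits in this queue longer than

$$
w_g=\min\{1,\ u_g+m_g\}.
$$

Dispatching at integer times gives the first bound. If $u_g+m_g<1$, consider a passenger who joins at time $t$. For large $C$, regularity gives at least $c$ passengers with $z_{\omega,p}\le m_g$ whose timetable joining times lie in $(t,t+u_g]$. They actually join during $(t,t+u_g+m_g]$. At most $c-1$ passengers remain after a dispatch, so the claim follows.

Set $z_{\omega,p+1}=z_{\omega,p}+w_g$ and $G_p=\sum_\omega\lambda_\omega z_{\omega,p}$. There are at most $R$ queues in each position, so

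$$
G_{p+1}\le3G_p+CR\log\lambda+\lambda\Phi .
$$

The final bounds $z_\omega$ therefore satisfy

$$
G:=\sum_\omega\lambda_\omega z_\omega=O\big(3^k(R\log\lambda+\lambda\Phi)\big). \tag{6}
$$

Queuing adds at most $G/\lambda$ to the mean delay.

*Fleet.* Compare the actual and timetable numbers of passenger legs starting in $Q$ during $I$. They differ by at most the number of timetable starts in $Q$ that precede an endpoint of $I$ by at most the passenger's $z_\omega$. Over all squares of one size, the means of these numbers sum to $O((k+1)(G+\lambda\Phi))$. For each leg position, Eqn. (2) bounds a count by twice its mean plus $O(\log\lambda)$. Endings and legs in progress are treated in the same way.

Every job has $c$ passengers, except at most one per queue per unit time. There are at most $(k+1)R$ queues. Summing over sizes, and using $R\ge\Phi^{-2}$, we obtain

$$
E_0+\sum_QE_Q=O\big((k+1)(G+\lambda\Phi+R)\log\lambda\big).
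$$

Eqn. (3) and Eqn. (6) now give Eqn. (5). ∎

### C.3. Proof of Theorem 1(b)

Take $\Phi$ as in Section 2.4.1, and route each pair of zone centers through its dyadic hub. If the centers share a coordinate, give the hub that coordinate. Each zone is then joined to at most $(H+1)^2$ hubs. Apply Proposition 2 with $k=1$, $\sigma=0$ and $R=2\Phi^{-2}(H+1)^2$. ∎

### C.4. Proof of Theorem 3(a)

Let $\Lambda=\max\{2,\lambda^{1/(3^{J+1}-2)}\}$, and choose $\Phi$ between $(\Lambda/\lambda)^{1/3}$ and twice that value. Define the scales

$$
\ell_j=\Phi\Lambda^{3^j-1}.
$$

Then $\ell_0=\Phi$, $\ell_{j+1}\ge4\ell_j$ and $\ell_J\ge1$.

Consider zone centers $o,d$ at distance $r$, with unit direction $u$. To *round a point of their segment at scale $\ell\in[\Phi,1]$*, first round $u$ to a fixed set of $O(\sqrt{\ell/\Phi})$ equally spaced directions, with angular error at most $\sqrt{\Phi/\ell}$. Then round the point to a fixed lattice with spacing $\ell$ along the rounded direction and $\sqrt{\Phi\ell}$ across it. The point moves by at most $\ell$ along $u$ and at most $\sqrt{\Phi\ell}$ across $u$.

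*Routes.* If $r<20\Phi$, use one direct link. There are $O(\Phi^{-2})$ such links. Otherwise, let $\ell_*$ be the largest power of two not exceeding $r/20$. Choose $j$ with $\ell_j\le\ell_*<\ell_{j+1}$, so that $j\le J-1$. The route passes through the following hubs:

- the points $o+4\ell_iu$, rounded at scale $\ell_i$, for $i=1,\ldots,j$;
- the midpoint, rounded at scale $\ell_*$;
- the points $d-4\ell_iu$, rounded at scale $\ell_i$, for $i=j,\ldots,1$.

There are at most $2J-1$ hubs. We regard $o$ and $d$ as points of scale $\ell_0$.

*Detour.* Consider a link between scales $\ell\le\ell'$. It advances between $\ell'/2$ and $40\ell'$ along $u$, and moves at most $2\sqrt{\Phi\ell'}$ across $u$. Its length thus exceeds its advance by at most $4\Phi$. Hence $\sigma=O(J\Phi)$.

*Number of links.* The endpoint of scale $\ell$, together with its rounded direction, has $O(1/(\Phi\ell))$ possible values. Given these, the rounded direction at scale $\ell'$ has $O(\sqrt{\ell'/\ell})$ values. In that direction's frame, the other endpoint lies within $O(\ell')$ lengthwise and $O(\sqrt{\Phi\ell'})$ sideways, which leaves $O(1)$ lattice points. The number of links between the two scales is therefore

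$$
O\big(\Phi^{-2}(\ell'/\Phi)^{1/2}(\ell/\Phi)^{-3/2}\big).
$$

For $(\ell,\ell')=(\ell_j,\ell_{j+1})$ this is $O(\Lambda\Phi^{-2})$. The geometric sum over the possible $\ell_*\in[\ell_j,\ell_{j+1})$ has the same order. Thus $R=O(J\Lambda\Phi^{-2})=O(J\lambda\Phi)$.

Project any hub outside the region onto the region, which lengthens no link. Proposition 2 gives $\mathcal E=O(16^JJ\Phi\log^2\lambda)$, and the stated bound follows. ∎

## Appendix D. Unavoidable Costs, and Proofs of the Lower Bounds

We use the Mecke formula for Poisson processes (Last and Penrose, 2017) in two forms. The expected number of tuples of distinct requests in a set is the integral of the product intensity over that set. Also, the other requests seen from a given request have the original Poisson law.

### D.1. Seat accounting

Fix $\lambda$ and a policy. Consider requests in $[0,T]$, write $n=\lambda T$, and let $T\to\infty$. A passenger undelivered at time $T$ either requested after $T-2-\sqrt T$ or has delay above $\sqrt T$. The expected number of such passengers is $o(T)$.

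Let $c$ be finite. By Kantorovich duality, some 1-Lipschitz function $\varphi$ has $\mathbb E[\varphi(o)-\varphi(d)]=W$. Along a vehicle's path with occupancy $q(t)$,

$$
c\ge q(t)(1-\dot\varphi)+c\dot\varphi .
$$

Integrate this over $[0,T]$ and sum over vehicles. Each delivered passenger contributes at least $\|d_i-o_i\|+\varphi(o_i)-\varphi(d_i)$, and the others contribute nonnegative amounts. The last term stays bounded. Hence $cM\ge\lambda(L+W)$, that is, $\bar V\ge0$. For $c=\infty$ this is immediate.

Now fix any $\varepsilon>\bar V+\bar D$, and let $U$ be the total empty seat-time in $[0,T]$. For large $T$,

$$
\mathbb E\sum_iD_i\le\varepsilon n,\qquad \mathbb EU\le c\varepsilon n . \tag{7}
$$

The second bound requires finite $c$ and balanced demand. It follows from $\mathbb EU\le cMT-Ln+o(T)$.

### D.2. Proof of Theorem 2(a)

Measure space-time distance by the larger of the spatial distance and the time difference. Let $\delta=(F\lambda)^{-1/3}/C_0$, with $C_0$ large.

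First let $c$ be finite. Define $\psi$ as the positive part of $\delta$ minus the distance to the nearest request point $(o_i,t_i)$ with $t_i\in[\delta,T-\delta]$. Along any trajectory, $\psi$ changes at rate at most one. It vanishes at time zero and from time $T$ onward, so its total change along each seat is zero. Its change over all occupied seat-time is therefore at most $U$ in absolute value.

Passenger $i$ spends at most $D_i$ outside vehicles and arrives $D_i$ after the ideal time. Consequently,

$$
\sum_i\big[\psi(o_i,t_i)-\psi(d_i,\,t_i+\|d_i-o_i\|)\big]\le U+2\sum_iD_i .
$$

The first term is $\delta$, except for requests near the ends of $[0,T]$. The second is at most $\delta$, and it is nonzero with probability $O(F\lambda\delta^3+F\delta^2)\le1/2$. Eqn. (7) gives $\delta/2\le(c+2)\varepsilon$.

Now let $c=\infty$. In expectation, at least half of the requests have no other request point within $2\delta$. Two such passengers with delays at most $\delta$ cannot first board the same vehicle within time $\delta$ of each other. Hence

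$$
M(T/\delta+2)\ge n(1/2-\varepsilon/\delta).
$$

Since $M/\lambda=\bar V<\varepsilon$, we get $\varepsilon\ge\delta/4$. ∎

In the two remaining proofs, take $\varepsilon$ to be a constant multiple of $\bar V+\bar D$, large enough that $\lambda\varepsilon^3\ge1$. Part (a) permits this choice.

### D.3. Proof of Theorem 2(b)

We may assume that $\varepsilon$ is below any prescribed constant, since otherwise there is nothing to prove. Give each passenger a fixed seat. Divide each vehicle's schedule into *windows* of length 20. Bounded density implies $L\ge1/C$, and $M\ge\lambda L/c$, so there are at least $n/C$ windows.

For an integer $K$ and a number $\delta$, put $\delta'=(K+1)\delta$. Call a window *good* if:

- at most $K$ passengers ride during it;
- each has delay at most $\delta$;
- each has a trip extending at least $8\delta'$ in both coordinates;
- its empty seat-time is at most $\delta$.

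Passenger $i$ rides in at most $3+D_i$ windows. By Eqn. (7) and the density bound, the expected number of bad windows is $O(1/K+\varepsilon/\delta+\delta')n$. Choose a large constant $K$, and then let $\delta$ be a large constant multiple of $\varepsilon$. For small $\varepsilon$ we have $\delta'\le1/5$, and at least $n/C$ windows are good in expectation.

In a good window, let $A_1,\ldots,A_p$ use the first seat and $B_1,\ldots,B_q$ the second. These lists have two properties.

*Successive passengers are close.* In either list, a passenger's origin is within $\delta$ of the preceding passenger's destination. The request time is within $2\delta$ of the preceding passenger's ideal arrival time.

*The two seats reverse direction together.* Discard the first time unit of the window. Each ride lasts at most 3, so the first-seat passengers riding wholly within the remainder have total trip length at least $13-\delta'\ge12$. Along one axis, say the horizontal one, their displacements total at least 6 in absolute value. Consecutive passengers heading the same way cover at most $1+\delta\le6/5$ along this axis. Their horizontal direction therefore changes at least four times.

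Let $\xi_1(t)$ and $\xi_2(t)$ be the horizontal directions of the passengers who most recently boarded the two seats. The vehicle moves against either one for a total distance of at most $\delta'$, since such movement causes delay or occurs with that seat empty. It therefore covers at most $2\delta'$ horizontally while $\xi_1\ne\xi_2$.

Consider one of the four changes of $\xi_1$. The sign $\xi_1$ is constant during the preceding $3\delta'$ of horizontal travel, and has the opposite value during the following $3\delta'$. The two signs agree somewhere in each stretch, so $\xi_2$ also changes within these stretches. Thus some $B_{j+1}$ boards within horizontal distance $3\delta'$ of the origin of some $A_i$. The destination abscissa of $B_j$ is then within $4\delta'$ of the origin abscissa of $A_i$. The four changes are separated by at least $8\delta'$ of horizontal travel, so they give four different indices $j$.

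We now count pairs of lists with these properties. There are boundedly many choices of lengths, indices and axis. Integrate over the $B$'s from last to first, and then over the $A$'s. The passenger $A_1$ contributes a factor $n$. The passenger $B_1$ requests within bounded time of $A_1$ and contributes $O(\lambda)$. Each successor contributes $O(\lambda\delta^3)$. The four restricted destinations give a further factor $O(\delta^4)$.

Different good windows give different pairs of lists, and $p+q\le K$. Therefore

$$
n/C\le Cn\,\lambda\delta^4(\lambda\delta^3)^{K-2}.
$$

This gives $\delta\ge\lambda^{-1/3+1/(9K-6)}/C$, as required. ∎

### D.4. Proof of Theorem 3(b)

Write $k_1=k+1$ and $\delta=200c\varepsilon$. Let $u_i$ be the unit vector from $o_i$ to $d_i$, and let $x_i(t)$ be the passenger's position. The function $t-u_i\cdot x_i(t)$ is nondecreasing, and it rises by exactly $D_i$ over the journey. Call its increase over an interval the passenger's *loss* on that interval.

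A *spell* is a maximal interval of positive length in $[0,T]$ during which one vehicle carries the same $c$ passengers. Each spell begins with a boarding. For large $T$, there are thus at most $2k_1n$ spells in expectation.

**Lemma 2.** *There is a constant $C_1$ with the following property. Put $B=C_1k_1^{11}(\lambda\delta^3)^2$. If $\delta\le\ell\le1/(C_1k_1^2)$ and $\ell'=B\ell^3/\delta^2$, then for large $T$ the expected number of spells with duration in $(\ell,\ell']$ is at least $n/(6c)$.*

*Proof.* Denote this expectation by $G$. Call a spell *long* if it lasts more than $\ell$. Truncate all journeys at time $T$. A passenger's long spells divide the rest of the journey into *gaps*, and we allow gaps of zero duration.

*Step 1: a graph.* Make each gap a directed edge, oriented forward in time. The vertices are the requests, the arrivals, the ends of unfinished journeys, and the starts and ends of long spells. A request has one outgoing edge, and an arrival has one incoming edge. We call these two kinds of vertex *terminals*. The start of a long spell has $c$ incoming edges, and its end has $c$ outgoing edges.

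Put $h=400c^2k_1\ell$. Delete an edge if:

1. its gap lasts longer than $h$;
2. its loss exceeds $\delta$, or it touches a long spell on which some passenger's loss exceeds $\delta$;
3. it is the last edge of an unfinished journey, or of a journey with $D_i>\delta$;
4. it touches a long spell lasting at most $\ell'$.

Gap time is spent waiting, in a vehicle that is not full, or in a spell that is not long. Its expected total is at most

$$
(\varepsilon+c^2\varepsilon+2ck_1\ell)n\le4c^2k_1\ell n .
$$

So rule 1 deletes at most $n/100$ edges in expectation. Each loss above $\delta$ deletes at most $2c$ edges, and there are at most $\sum_iD_i/\delta$ such losses. Rule 2 thus also deletes at most $n/100$ edges in expectation, and so does rule 3. The number $Y$ of deleted edges satisfies

$$
\mathbb EY\le0.03n+2cG. \tag{8}
$$

*Step 2: most requests are near another terminal in the graph.* Consider a remaining connected component, ignoring orientation, whose only terminal is one request. Sum the original out-degree minus in-degree over its vertices. The result is $1$ modulo $c$, which is nonzero because $c\ge2$. The remaining edges contribute zero to this sum, so a deleted edge touches the component. There are therefore at most $2Y$ such components.

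For each other request $i$, let $r_i$ be the graph distance to the nearest other terminal. The sets of vertices at distance less than $r_i/2$ from these requests are disjoint, and the set for $i$ has at least $r_i/2$ vertices. The graph has at most $6k_1n$ vertices in expectation. With $K=120k_1$, the expected number of these requests with $r_i>K$ is at most $n/10$.

*Step 3: short paths are unlikely.* Suppose a remaining path of at most $K$ edges joins request $i$ to another terminal. Put $u=u_i$.

Consecutive edges belong to passengers who share a spell of duration $g>\ell'$, with losses at most $\delta$. If $w$ is its displacement, each such passenger $j$ satisfies

$$
\|u_j-w/g\|^2\le2(1-u_j\cdot w/g)\le2\delta/\ell' .
$$

All directions along the path are hence within $\theta=3K\sqrt{\delta/\ell'}$ of $u$. For large $C_1$, we have $h\theta^2\le\delta$.

For $\|v\|\le1$, the identity $2(1-u\cdot v)=\|u-v\|^2+1-\|v\|^2$ implies

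$$
1-u\cdot v\le2(1-u_j\cdot v)+\|u-u_j\|^2 .
$$

A gap on the path, with duration $g\le h$ and displacement $w$, therefore satisfies

$$
0\le g-u\cdot w\le3\delta,\qquad
|u^\perp\cdot w|^2\le(g-u\cdot w)(g+u\cdot w)\le6h\delta .
$$

Add these bounds along the path. If the other terminal is an arrival, replace its time by the ideal arrival time, which differs by at most $\delta$. Its offset $(x,t)$ from request $i$ then lies in the box

$$
|t|\le2Kh,\qquad |t-u\cdot x|\le4K\delta,\qquad |u^\perp\cdot x|\le K\sqrt{6h\delta}.
$$

This box has volume $O(K^3(h\delta)^{3/2})$. Given one end of a trip, the other ends that put its direction within $\theta$ of $u$ have area $O(\theta)$. The probability that another passenger has such a direction, with a request or ideal arrival in the box, is thus

$$
O\big(\lambda K^3(h\delta)^{3/2}\theta\big)
=O\big(k_1^{11/2}\lambda\delta^3B^{-1/2}\big)=O(C_1^{-1/2}).
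$$

If the terminal is passenger $i$'s own arrival, the trip length is at most $Kh=O(1/C_1)$. This has probability $O(C_1^{-2})$. Both events depend on the requests alone, whatever the policy. For large $C_1$, at most $n/10$ requests have such a path in expectation.

Steps 2 and 3 account for every request, so $n\le2\mathbb EY+n/5$. Eqn. (8) gives $G\ge n/(6c)$. ∎

To finish the theorem, set $\ell_j=\delta B^{(3^j-1)/2}$, so that $\ell_{j+1}=B\ell_j^3/\delta^2$. Take $j=\lfloor12ck_1\rfloor$. If $\ell_j\le1/(C_1k_1^2)$, Lemma 2 applies to $j+1$ disjoint ranges of durations. It would give more than $2k_1n$ expected spells, which is impossible.

Hence $\ell_j>1/(C_1k_1^2)$. Since $C_1k_1^2(\lambda\delta^3)^{1/3}\le B$, this implies $B^{3^j}>\lambda^{1/3}$. Substituting the definition of $B$ gives

$$
\delta\ge\frac1{Ck_1^2}\,\lambda^{-\frac13+\frac1{18\cdot3^j}} .
$$

Finally, $18\cdot3^j\le3^{14ck_1}$ and $\delta\le C\mathcal E$. ∎
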